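# Node Selection Consistency in Bayesian Generalized Linear Models with a Symmetric Tensor Predictor

Claude

*Autonomous unpublished manuscript*

Bayesian regression on a network or symmetric tensor is used chiefly to find influential nodes, yet its theory has concerned prediction. We prove node selection consistency for the spike-and-slab prior of Guhaniyogi and Guha, in linear and logistic models with independent predictor cells. A node is selected once $n$ times the squared norm of its coefficients exceeds a multiple of $(1+\mu)\log n$, where $\mu$ is its coherence. The rank may be unknown, the decomposition may be non-unique, and individual components may be arbitrarily weak. We also determine the minimax threshold for selection, with its exact constant at low coherence. It shows that our condition is optimal up to a logarithm for tensors of order three or more. For networks, the posterior can discard the most influential node while retaining all the others. With correlated cells, it can select a null node even when every true node is very strong.

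**KEYWORDS**
Leave-one-out analysis; Minimax threshold; Node selection; Spike-and-slab prior; Symmetric tensor

## 1 | INTRODUCTION

When a phenotype is regressed on a brain connectome, the scientific output is usually a list of brain regions. Guha and Rodriguez (2018) produce such a list by giving each node a latent vector with a spike-and-slab prior. Guhaniyogi and Guha (n.d.), henceforth GG, extend the construction to generalized linear models with a symmetric tensor predictor. They obtain a convergence rate for the predictive density and pose node selection consistency as an open problem. The theory in Guhaniyogi et al. (2017) and Guha and Rodriguez (2020) likewise concerns prediction.

A convergence rate goes only a short way toward selection. With $s$ influential nodes, the squared error of the whole tensor is about $s\log n/n$. This certifies only those nodes that individually outweigh the total error. Sharper results for sparse linear regression, such as Castillo et al. (2015), compare linear subspaces. Here the competing models are singular, and some rank-one components may be too weak to estimate.

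Sharp selection thresholds are known for a directly observed matrix with one elevated block (Butucea et al., 2015; Hajek et al., 2017). Corinzia et al. (2020) treat the hypergraph version up to constant factors. Results for several sparse tensor components assume, for example, disjoint supports or nearly orthogonal factors (Choo and d'Orsi, 2021; Hao et al., 2018). Yan and Levin (2025) select nodes whose rows are unstructured. None of these results covers the model or the posterior of GG.

Our main result, Theorem 3, shows that this posterior selects nodes that are weaker than the total error by a factor of order $s$. Theorem 5 gives the minimax threshold for every tensor order. Theorem 6 shows that the conditions on coherence and on the design in Theorem 3 cannot be dropped. The proofs delete one node and then reinsert it, in the spirit of Hajek et al. (2017) and Abbe et al. (2020). The new ingredient is that every low-rank fit to the remaining nodes extends accurately to the deleted one, even if its factors are far from the true factors.

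Section 2 describes the model and prior, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the appendices.

## 2 | PROBLEM SETTING

### 2.1 | Notations

The nodes are $1,\dots,V$, and the cells are their subsets $k$ of size $D\ge2$. We identify a symmetric tensor with zero diagonal with the array $(F_k)$, and put $\langle F,B\rangle=\sum_kF_kB_k$ and $\|F\|^2=\langle F,F\rangle$. The *slice* $F^h$ retains the cells containing node $h$, and $F^{-h}=F-F^h$. For $\gamma\in\mathbb R^V$, the tensor $[\gamma]$ has cells $\prod_{j\in k}\gamma_j$. The indicator vector of a set $A$ is $\mathbf 1_A$.

We write $L=\log n$, and "w.h.p." means with probability tending to one. The quantities $D,R,\eta,\kappa,K$ below are fixed. Positive constants $c,C$ may depend on them and may change between lines. Everything else may vary with $n$.

### 2.2 | Modeling Framework

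We observe $n$ i.i.d. pairs $(y_i,X_i)$. The conditional density of the response is
$$g_\Gamma(y\mid X)\propto\exp\{y\alpha-\psi(\alpha)\},\qquad \alpha=\langle X,\Gamma\rangle .$$
Here $\psi(\alpha)=\alpha^2/2$ in the linear model with unit noise variance, and $\psi(\alpha)=\log(1+e^\alpha)$ in the logistic model. The true and fitted coefficients are
$$\Gamma_0=\sum_{r=1}^R[\gamma_0^{(r)}],\qquad \Gamma=\sum_{r=1}^R\lambda_r[\gamma^{(r)}],\qquad\lambda_r\in\{0,1\}.\tag{1}$$
Some $\gamma_0^{(r)}$ may vanish, so $R$ is only an upper bound on the true rank. We write $H=\Gamma-\Gamma_0$. The latent vectors of node $h$ are $\tilde\gamma_h=(\gamma_h^{(r)})_r$ and $\tilde\gamma_{0,h}=(\gamma_{0,h}^{(r)})_r$.

The *strength* of node $h$ is $\theta_h=\|\Gamma_0^h\|$. The influential nodes form the set $S_0=\{h:\theta_h>0\}$, of size $s$. We set $\tilde\gamma_{0,h}=0$ for $h\notin S_0$, which does not change $\Gamma_0$.

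Let $\ell_h$ be the smallest $\ell\le1$ with the following property: for every set $J$ of at most $2RD$ nodes, there is a vector $w$ vanishing on $J\cup\{h\}$ such that
$$\tilde\gamma_{0,h}=\sum_jw_j\tilde\gamma_{0,j},\qquad\|w\|^2\le\ell.\tag{2}$$
Put $\ell_h=1$ if there is no such $\ell$. This is a leverage score made robust to a few deletions. The *coherence* of node $h$ is $\mu_h=s\ell_h\le s$. Rescaling individual components does not change it.

**Example 1 (Communities):** If $m>2RD+1$ nodes share a latent vector, averaging gives $\ell_h\le1/(m-2RD-1)$ for each of them. Communities of size proportional to $s$ therefore have bounded coherence.

**Example 2 (Hubs):** Let $D=2$ and $v_h=0$. As $t\to0$, the tensor $[\mathbf 1_h/t+tv]$ tends to a star with centre $h$ and edge weights $v$. Because the diagonal is absent, one component can give a node an arbitrary row. Such a node can have coherence $s$.

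### 2.3 | Prior Structure

The prior $\Pi$ is
$$\tilde\gamma_h\sim\zeta_hN(0,I)+(1-\zeta_h)\delta_0,\qquad\zeta_h\sim Ber(\Delta),\qquad\Delta\sim Beta(1,b),$$
with $b\ge1$ and independent $\lambda_r\sim Ber(1/(1+r^\eta))$. The selected set is $S=\{h:\zeta_h=1\}$.

Let $\Lambda$ be the likelihood ratio of $\Gamma$ to $\Gamma_0$. For $\kappa\in(0,1]$, define $d\Pi_n\propto\Lambda^\kappa d\Pi$. **The posterior of GG is the case $b=\kappa=1$.** We also allow tempering, as in Martin et al. (2017), because it weakens one sample size condition.

## 3 | NODE SELECTION ANALYSIS

### 3.1 | Framework and Main Results

We use the following assumptions, in which $C_0$ is a sufficiently large constant. No other constant depends on $C_0$.

**(A)** The cells $x_k$ of $X$ are independent and symmetric, with unit variance and $Ee^{tx_k}\le e^{Kt^2/2}$ for all $t$.

**(B)** We have $V,b\le n^K$, $s\ge1$, $sL=o(n)$, and
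$$\sum_h\|\tilde\gamma_{0,h}\|^2\le KsL,\qquad Dn\|\Gamma_0\|^2\ge C_0sL .$$
In the logistic model, also $\|\Gamma_0\|\le K$ and $VL=o(n)$.

**(C)** Either $\kappa<1$, or $(sL)^2=o(n)$ in the linear model, or $(sL)^3=o(n)$ in the logistic model.

Given a parameter value with $\tilde\gamma_h=0$, let $B_h(z)$ be the slice obtained by giving node $h$ the latent vector $z$. It is linear in $z$, since no cell repeats a node.

**Lemma 1** *If $\ell_h<1$, every parameter value with $\tilde\gamma_h=0$ admits a vector $z$ such that*
$$\|z\|^2\le\ell_h\sum_j\|\tilde\gamma_j\|^2,\qquad\|B_h(z)-\Gamma_0^h\|^2\le2RD^2\ell_h\|H^{-h}\|^2 .$$

Thus a node inherits only a fraction of order $\ell_h$ of the total error. The next lemma bounds that error.

**Lemma 2** *Assume (B). Assume also either (A), or that $X$ is centred Gaussian with covariance eigenvalues in $[1/2,2]$. There are constants $C_1,C_2$ such that, with $\epsilon^2=C_2sL/n$, the set*
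$$\mathcal G=\Big\{|S|\le C_1s,\ \ \sum_j\|\tilde\gamma_j\|^2\le C_1^2sL,\ \ \|H\|\le\epsilon\Big\}$$
*satisfies $\Pi_n(\mathcal G^c)\le(nV)^{-3}$ w.h.p.*

**Theorem 3** *Assume (A) and (B).*

*(a) W.h.p., $\Pi_n(\zeta_h=0)\le(nV)^{-2}$ simultaneously for all nodes with*
$$n\theta_h^2\ge C_0(1+\mu_h)\log n.\tag{3}$$

*(b) Under (C), w.h.p., $\Pi_n(\zeta_h=0)>(nV)^{-1}$ simultaneously for all $h\notin S_0$.*

*(c) Under (C), $\Pi_n(S\subset S_0)\to1$ in probability if either $b\ge V^2$, or $s=o(V)$ and $s^3L=o(n\|\Gamma_0\|^{2-2/D})$.*

**Corollary 4** *Assume (A)–(C), and let every influential node satisfy (3). Then w.h.p.*
$$\{h:\Pi_n(\zeta_h=0)\le(nV)^{-1}\}=S_0 .$$
*Under either condition in Theorem 3(c), also $\Pi_n(S=S_0)\to1$ in probability.*

**Remark 1:** Part (a) applies to each node separately, even if other influential nodes are undetectable. No individual cell needs to be detectable either: a node satisfying (3) may spread its strength over $\binom{s-1}{D-1}$ cells. If all influential nodes satisfy (3), the lower bound on $\|\Gamma_0\|$ in (B) is automatic, because $\sum_h\theta_h^2=D\|\Gamma_0\|^2$.

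**Remark 2:** GG require $\sum_h\|\tilde\gamma_{0,h}\|=O(1)$ and $V=o(n)$. In the linear model, (B) removes both restrictions. Their summability condition implies $s\min_{S_0}\theta_h=O(1)$. Under it, the linear model satisfies (C) automatically whenever $n\min_{S_0}\theta_h^2/L^2\to\infty$.

### 3.2 | The Minimax Threshold

Let $\Theta$ contain all $\Gamma_0$ of the form (1) with exactly $s$ influential nodes, each having $\theta_h\ge\theta$ and $\mu_h\le\mu$. Here $3\le\mu\le s$, and $\mu=s$ imposes no restriction on coherence. Define
$$T_n=\max\Big\{2D\log\frac Vs,\ 2\big(\sqrt{\log V}+\sqrt{\log s}\big)^2\Big\},\qquad M_n=\begin{cases}\min\{\mu,\sqrt{s\log V}\},&D=2,\\ \mu,&D\ge3.\end{cases}$$

**Theorem 5** *Consider the linear model with independent standard normal cells. Let $R\ge2$, $s\to\infty$, $s=o(V)$ and $s\log V=o(n)$. For each $\delta\in(0,1)$ there are $c,C_\delta>0$ such that*
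$$\inf_{\hat S}\sup_{\Gamma_0\in\Theta}P(\hat S\ne S_0)\longrightarrow\begin{cases}0&\text{if }n\theta^2\ge(1+\delta)T_n+C_\delta M_n,\\1&\text{if }n\theta^2\le\max\{(1-\delta)T_n,\ cM_n\}.\end{cases}$$

**Remark 3:** If $\mu=o(\log V)$, the threshold is exactly $T_n$. For $D=2$, this is the value found by Butucea et al. (2015) for a block of known sign. Unknown, overlapping components therefore cost nothing to first order.

**Remark 4:** Suppose $\log V\asymp\log n$. Then (3) is optimal up to a constant when coherence is bounded. For $D\ge3$ it is optimal up to a factor $\log n$ at every coherence. In particular, without a coherence restriction, every method needs $n\theta^2\gtrsim s$ when $D\ge3$.

### 3.3 | Two Failures of the Posterior

**Theorem 6** *Take the linear model with $D=2$, $R\ge2$ and $b=\kappa=1$. Let $N\sim n^{1/5}$ be even, and put $V=N\lceil L\rceil$, $A=\{1,\dots,N\}$ and $h=N+1$. In each case below there is a rank-two $\Gamma_0$ satisfying (B), with $n\theta_j^2\sim a_n$ and $\mu_j\le3$ for all $j\in A$, that has the stated properties.*

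*(a) Let $a_n\in[L^2,N]$. The cells are independent standard normal, $S_0=A\cup\{h\}$ and $n\theta_h^2=N$. Nevertheless $\Pi_n(A\subset S,\ h\notin S)\to1$ in probability.*

*(b) Let $a_n\in[N^2,nN]$. The design is a suitable Gaussian one with unit variances, covariance eigenvalues in $[1/2,3/2]$ and pairwise correlations $O(N^{-3/2})$, and $S_0=A$. Nevertheless $\Pi_n(\zeta_h=0)\le(nV)^{-2}$ w.h.p.*

**Remark 5:** With $a_n=L^2$, the node discarded in (a) is by far the strongest. With $a_n=N$, the posterior fails at $n\theta^2\sim s$, whereas the selector of Theorem 5 succeeds at order $\sqrt{s\log V}$. Part (b) shows that bounded eigenvalues cannot replace (A). Both failures occur because the indicators $\lambda_r$ switch off a component that is too costly to fit.

## 4 | CONCLUSION

The posterior of GG identifies nodes whose effects lie far below its overall estimation error, at a signal strength that is close to optimal. Network hubs and correlated cells are real exceptions.

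Our results treat a fixed rank bound and known noise variance, and make no claim about computing time. We do not know whether (C) is necessary when $\kappa=1$. It would also be useful to find a prior that avoids both failures in Theorem 6.

## APPENDIX A

We first record two Gaussian estimates.

**Lemma 7** *(i) A standard normal vector in $\mathbb R^m$ lies in a given ball of radius $t\sqrt m$ with probability at most $(2t)^m$.*

*(ii) Let $\mathcal C_I$ consist of the unit-norm tensors $\sum_{r\le2R}\pm[\gamma^{(r)}]$ whose factors are supported in $I$. If $W$ has independent standard normal cells, then $E\sup_{F\in\mathcal C_I}\langle W,F\rangle\le C\sqrt{|I|}$.*

**Proof** For (i), the density is at most $(2\pi)^{-m/2}$ and the ball has volume at most $(2\pi et^2)^{m/2}$.

For (ii), we use the standard decoupling device. Colour $I$ uniformly at random with $D$ colours, and let $F^\chi$ retain the cells that contain every colour. Then $F=(D^D/D!)E_\chi F^\chi$.

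Each $F^\chi$ is an ordinary $D$-way array of rank at most $2R$. It therefore expands in at most $(2R)^D$ orthonormal rank-one arrays, which gives $\langle W,F^\chi\rangle\le(2R)^{D/2}\|W^\chi\|_{op}$. A $1/(2D)$-net of each of the $D$ unit spheres shows that $E\|W^\chi\|_{op}\le C\sqrt{|I|}$. ∎

**Proof of Lemma 1**

All indices in this proof exclude $h$. Put $\bar\gamma_j=(\tilde\gamma_j,\tilde\gamma_{0,j})\in\mathbb R^{2R}$. For a set $k$ of $D-1$ nodes, define
$$f_k(j)=\sum_r\lambda_r\gamma_j^{(r)}\prod_{i\in k}\gamma_i^{(r)}-\sum_r\gamma_{0,j}^{(r)}\prod_{i\in k}\gamma_{0,i}^{(r)} .$$
This is a linear function of $\bar\gamma_j$, and it equals $H_{k\cup\{j\}}$ when $j\notin k$. We must control the missing diagonal values, those with $j\in k$.

We use Auerbach's maximal-volume argument. Choose disjoint sets $J_1,\dots,J_{D-1}$ in turn, with $J_l$ indexing a maximal-volume basis among the vectors $\bar\gamma_j$ not yet chosen. Their union $J$ has at most $2RD$ elements. By Cramer's rule, for each $l$, every $\bar\gamma_j$ with $j\notin J$ is a combination of $(\bar\gamma_i)_{i\in J_l}$ with coefficients in $[-1,1]$.

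If $j\in k\setminus J$, then $k$ meets at most $D-2$ of the sets $J_l$. Using a set that it misses gives $f_k(j)^2\le2R\sum_{i\notin k}f_k(i)^2$. Hence
$$\sum_k\sum_{j\notin J}f_k(j)^2\le2RD\sum_k\sum_{i\notin k}f_k(i)^2=2RD^2\|H^{-h}\|^2 .$$

Take $w$ from (2) for this $J$, and set $z=\sum_jw_j\tilde\gamma_j$. The cell $k\cup\{h\}$ of $B_h(z)-\Gamma_0^h$ equals $\sum_jw_jf_k(j)$. Both claims now follow from the Cauchy–Schwarz inequality. Fixing a rule for ties and one $w$ for each $J$ makes $z$ measurable. ∎

**Proof of Lemma 2**

Under either design, $\langle X,F\rangle/\|F\|$ is sub-Gaussian with variance in $[1/2,2]$. The Paley–Zygmund inequality gives
$$P(|\langle X,F\rangle|\ge\|F\|/2)\ge c.\tag{4}$$

*The denominator.* Require $S=S_0$, all $\lambda_r=1$, and all latent coordinates within $n^{-C}$ of their true values. This set has prior mass at least $e^{-CsL}$, since $\Pi(S=S_0)\ge(V+b)^{-s-1}$. On it, $\|H\|\le n^{-1/2}$, and hence $E|\log\Lambda|\le C$. The inequalities of Jensen and Markov give $\int\Lambda^\kappa d\Pi\ge e^{-CsL}$ w.h.p.

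For a test $\phi\in\{0,1\}$, we have $E[(1-\phi)\Lambda^\kappa]\le\{E_\Gamma(1-\phi)\}^\kappa$. It therefore suffices, for an arbitrarily large constant $C'$, to split $\mathcal G^c$ into two parts. The first must have prior mass at most $e^{-C'sL}$. The second must admit a test of vanishing size and type II error at most $e^{-C'sL}$.

*Sets of small prior mass.* By the chi-square tail bound, the event $\sum_j\|\tilde\gamma_j\|^2>C_1\max(|S|,s)L$ has prior mass at most $e^{-C_1sL/8}$. We next show that
$$\Pi\big(\lambda\ne0,\ |S|>C_1s,\ \|H\|^2\le|S|n^{-2/3}\big)\le e^{-cC_1sL}.\tag{5}$$

Condition on $S$ and $\lambda$. Take $D$ disjoint subsets of $S$, each of size $m=\lfloor|S|/D\rfloor$. Let $v_1,\dots,v_D$ be the restrictions to them of one active factor. The corresponding block of $H$ is $v_1\otimes\dots\otimes v_D$ plus an independent array.

Define $t$ by $t^D=\sqrt{2D}\,n^{-1/3}$. On the event in (5), this block has norm at most $t^D\sqrt m$. So either $\|v_l\|\le t\sqrt m$ for some $l\ge2$, or $v_1$ lies in a ball of radius $t\sqrt m$ determined by the other variables. Lemma 7(i) bounds the probability by $D(2t)^m$, which proves (5). Fix $C_1$ large and discard both sets.

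*Tests.* Let $\mathcal F_t$ be the set of tensors generated with $|S|\le t$ and $\sum_j\|\tilde\gamma_j\|^2\le n^2$. At any inverse polynomial resolution, it has a net of size $e^{CtL}$. By (4), and by $\|\Gamma_0\|\le K$ in the logistic case, the Hellinger distance between joint laws satisfies
$$d_H(g_\Gamma,g_{\Gamma_0})\ge c\min(\|H\|,1),\qquad d_H(g_\Gamma,g_{\Gamma'})\le C\|\Gamma-\Gamma'\| .$$

If two laws are at Hellinger distance $d$, the first can be tested against the ball of radius $d/2$ around the second, with both errors at most $e^{-cnd^2}$ (Ghosal and van der Vaart, 2017, Appendix D). Combining these tests over a net, we can test $\Gamma_0$ against $\{\Gamma\in\mathcal F_t:\|H\|\ge\rho\}$ with errors at most $e^{-cn\rho^2}$, provided that $\rho\le1$ and $n\rho^2\ge CtL$.

First take $(t,\rho)=(C_1s,\epsilon)$, with $C_2$ large. This also covers $\lambda=0$, because $\|\Gamma_0\|\ge2\epsilon$ for large $C_0$. Next take $\rho^2=tn^{-2/3}$ for each integer $t\in(C_1s,n^{2/3}]$. All remaining parameters in $\mathcal G^c$ have $\|H\|\ge1$.

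In the logistic model, handle them with $(t,\rho)=(V,1)$. In the linear model, the bounded variable $\exp\{-(y-\langle X,\Gamma_0\rangle)^2/2\}$ has mean $2^{-1/2}E\exp(-\langle X,H\rangle^2/4)$. By (4) and Hoeffding's inequality, its sample mean gives one test against all $\|H\|\ge1$, with errors at most $e^{-cn}$. Since $sL=o(n)$, the proof is complete. ∎

## APPENDIX B

**Proof of Theorem 3**

Put $\alpha_{0i}=\langle X_i,\Gamma_0\rangle$ and $\xi_i=y_i-\psi'(\alpha_{0i})$. Let $t_n=\epsilon^{-2}$ if $\kappa=1$ and (C) holds, and $t_n=n^{2/3}$ otherwise. In both cases $t_n/\sqrt n\to\infty$.

Let $\Omega$ be the event on which $\max_i\|X_i\|\le nV^D$,
$$\sum_i(1+\xi_i^2)^2\le Cn,\qquad\sum_i\psi''(\alpha_{0i})\ge cn,\qquad\sum_i\{\xi_i^2-\psi''(\alpha_{0i})\}\le t_n,$$
and every difference $F$ of two elements of $\mathcal F_{C_1s}$ with $\|F\|\le2\epsilon$ satisfies
$$\sum_i\langle X_i,F\rangle^2+\Big|\sum_i\xi_i\langle X_i,F\rangle\Big|\le Cn\epsilon^2.\tag{6}$$
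Then $P(\Omega)\to1$. The bounds preceding (6) follow from the inequalities of Markov and Chebyshev. For (6), apply Bernstein's inequality and the conditional sub-Gaussian bound for $\xi_i$ on the nets of Appendix A.

Write $\mathcal D^{-h}=(y_i,X_i^{-h})_{i\le n}$. The conditional posterior $\Pi_n^{-h}=\Pi_n(\cdot\mid\zeta_h=0)$ depends only on $\mathcal D^{-h}$. For a parameter value $\vartheta$ with $\zeta_h=0$ and a slice $B$, put
$$\alpha_i=\langle X_i,\Gamma\rangle,\qquad e_i=y_i-\psi'(\alpha_i),\qquad u_i=\langle X_i,B\rangle,$$
$$\log\Lambda_\vartheta(B)=\sum_i\{y_iu_i-\psi(\alpha_i+u_i)+\psi(\alpha_i)\}.$$

Let $\Phi_R$ be the standard normal law on $\mathbb R^R$. For any set $\mathcal A$ of pairs $(\vartheta,z)$,
$$\frac{\Pi_n(\zeta_h=1,\mathcal A)}{\Pi_n(\zeta_h=0)}=\iint_{\mathcal A}\pi(\vartheta)\,\Lambda_\vartheta(B_h(z))^\kappa\,\Phi_R(dz)\,\Pi_n^{-h}(d\vartheta),\tag{7}$$
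where $\pi(\vartheta)=(|S|+1)/(V-1-|S|+b)$ is the prior odds of including $h$.

**Proof of part (a).** Fix $h$ satisfying (3), and write $a=n\theta_h^2$ and $B_0=\Gamma_0^h$. If $\theta_h>\epsilon$, then $\zeta_h=1$ throughout $\mathcal G$, and Lemma 2 gives the claim. Assume therefore that $\theta_h\le\epsilon$. For $C_0>C_2$, this forces $\ell_h<1$.

For $\vartheta\in\mathcal G$ with $\zeta_h=0$, Lemma 1 supplies $z$ and $B=B_h(z)$, neither depending on the data, such that
$$\|z\|^2\le\delta^2a,\qquad\|B-B_0\|\le\delta\theta_h,\qquad\delta=C/\sqrt{C_0}.$$

*Change of measure.* Let $P$ be the true law, and let $Q$ be the law of the data under $\Gamma_0^{-h}$. Put
$$e_i^0=y_i-\psi'(\langle X_i,\Gamma_0^{-h}\rangle),\qquad U=\sum_ie_i^0\langle X_i,B_0\rangle .$$
Convexity of $\psi$ gives $dP/dQ\le e^U$.

Under $P$, the summands of $U$ are i.i.d. with subexponential norm at most $C\theta_h$. With $u=\langle X,B_0\rangle$, their mean is $E[\{\psi'(\alpha_0)-\psi'(\alpha_0-u)\}u]$. This lies in $[4c_*\theta_h^2,\theta_h^2]$ for some constant $c_*>0$. In the logistic case, the lower bound follows by intersecting the event in (4) with $|\alpha_0|+|u|\le C$. By Bernstein's inequality, the event $\mathcal E_1=\{2c_*a\le U\le2a\}$ has $P(\mathcal E_1^c)\le2e^{-ca}$.

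Let $\mathcal E_2$ be the event that $\|e^0\|^2\le Cn$ and that $\|e-e^0\|^2\le Cn\epsilon^2$ for all the parameters $\vartheta$ above. It depends only on $\mathcal D^{-h}$, and it contains $\Omega$ by (6). Define the random set
$$\mathcal B=\Big\{\vartheta:\ \sum_ie_iu_i<U-c_*a\ \text{ or }\ \sum_iu_i^2>8a\Big\}.$$

Under $Q$, the slices $X_i^h$ are independent of $\mathcal D^{-h}$. Conditionally on $\mathcal D^{-h}$, and on $\mathcal E_2$, the variable
$$\sum_ie_iu_i-U=\sum_i\langle X_i,\ e_iB-e_i^0B_0\rangle$$
is therefore sub-Gaussian with variance proxy $C(\epsilon^2+\delta^2)a$. Also $8a\ge2n\|B\|^2$, and $a=o(n)$. For large $C_0$ and $n$, it follows that
$$Q(\vartheta\in\mathcal B\mid\mathcal D^{-h})\le e^{-ca/\delta^2}+e^{-cn}\le e^{-4a}.$$
Integrating over $\Pi_n^{-h}$ and changing measure gives
$$E_P\big[1_{\mathcal E_1\cap\mathcal E_2}\,\Pi_n^{-h}(\mathcal G\cap\mathcal B)\big]\le e^{-2a}.\tag{8}$$

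*Reinsertion.* Work on $\Omega\cap\mathcal E_1$, and let $\vartheta\in\mathcal G\setminus\mathcal B$. With $t=c_*/8$, the bound $\psi''\le1$ gives
$$\log\Lambda_\vartheta(tB)\ge tc_*a-4t^2a=c_*^2a/16 .$$
The function $z'\mapsto\log\Lambda_\vartheta(B_h(z'))$ has polynomially bounded gradient near $tz$. It therefore falls by at most one on a ball of radius $n^{-C}$ around $tz$.

That ball has $\Phi_R$-mass at least $\exp(-\delta^2a-CL)$, and $\pi(\vartheta)\ge1/(V+b)$. Since $a\ge C_0L$, identity (7) yields
$$\Pi_n(\zeta_h=0,\ \mathcal G\setminus\mathcal B)\le\exp(-\kappa c_*^2a/16+\delta^2a+CL)\le e^{-ca}.$$

Combine this with (8) and Markov's inequality. On $\Omega$, outside an event of probability at most $3e^{-ca}$, we obtain $\Pi_n(\zeta_h=0,\mathcal G)\le2e^{-ca}$. A union bound over at most $s\le n$ nodes, together with Lemma 2, proves (a).

**Proof of parts (b) and (c).** Fix $h\notin S_0$. The slices $X_i^h$ are now independent of $\mathcal D^{-h}$ under the true law. If $(\vartheta,z)\in\mathcal G$, then $\vartheta\in\mathcal G$ and $\|B_h(z)\|\le\epsilon$. We claim that on $\Omega$, for all such $\vartheta$ and all slices $B$ with $\rho=\|B\|\le\epsilon$,
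$$E[\Lambda_\vartheta(B)^\kappa\mid\mathcal D^{-h}]\le C.\tag{9}$$

The left side is $\prod_iEf_i(u_i)$, where $f_i(u)=\exp[\kappa\{y_iu-\psi(\alpha_i+u)+\psi(\alpha_i)\}]$. We have
$$f_i(u)\le e^{\kappa e_iu},\qquad f_i''(0)=\kappa^2e_i^2-\kappa\psi''(\alpha_i),\qquad|f_i^{(4)}(u)|\le C(1+|e_i|+|u|)^4e^{|e_iu|}.$$
Put $q(x)=x\min(1,\epsilon^2x)$. Then
$$\log Ef_i(u_i)\le\tfrac12\rho^2f_i''(0)+C\rho^2q(1+e_i^2).$$
When $\epsilon^2(1+e_i^2)\le1$, this follows from Taylor's formula, since $u_i$ is symmetric. Otherwise it follows from $\log Ef_i(u_i)\le K\rho^2e_i^2/2$.

Since $|e_i-\xi_i|\le|\langle X_i,H\rangle|$, on $\Omega$ we have
$$\sum_iq(1+e_i^2)\le16\epsilon^2\sum_i(1+\xi_i^2)^2+4\sum_i\langle X_i,H\rangle^2\le Cn\epsilon^2 .$$
Also $\sum_i\psi''(\alpha_i)\ge cn$, and $\sum_i\{e_i^2-\psi''(\alpha_i)\}\le t_n+Cn\epsilon^p$. Here $p=1$ in the logistic model, by Cauchy–Schwarz, and $p=2$ in the linear model, by (6). The logarithm of the left side of (9) is thus at most
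$$\rho^2\{t_n+Cn\epsilon^p-c\kappa(1-\kappa)n\}.$$
For $\kappa<1$ this is eventually nonpositive. For $\kappa=1$ it is bounded, by (C). This proves (9).

Next write $B_h(z)=\sum_r\lambda_rz_rZ_r$. On $\mathcal G$ we have $\|\Gamma\|\ge\|\Gamma_0\|/2$, so some active $r$ has $\|[\gamma^{(r)}]\|\ge\|\Gamma_0\|/(2R)$. Maclaurin's inequality for the squared coordinates of $\gamma^{(r)}$ gives $\|Z_r\|\ge\|[\gamma^{(r)}]\|^{1-1/D}$. Conditioning on the other coordinates of $z$, we find
$$\Phi_R\{z:\|B_h(z)\|\le\epsilon\}\le Cp_n,\qquad p_n=\epsilon/\|\Gamma_0\|^{1-1/D}\le\epsilon^{1/D}.$$

Let $O_h=\Pi_n(\zeta_h=1,\mathcal G)/\Pi_n(\zeta_h=0)$. The event that (9) holds for all the relevant $\vartheta$ and $B$ depends only on $\mathcal D^{-h}$, and it contains $\Omega$. Hence (7) gives
$$\sum_{h\notin S_0}E[1_\Omega O_h]\le CVp_n\max_{\mathcal G}\pi(\vartheta).\tag{10}$$
The maximum is at most $Cs/b$. It is also at most $Cs/V$ when $s=o(V)$.

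In all cases, (10) is $o(nV)$. Since $1\le\Pi_n(\zeta_h=0)(1+O_h)+\Pi_n(\mathcal G^c)$, Markov's inequality proves (b). Under either condition in (c), the bound (10) tends to zero. Part (c) then follows from $\Pi_n(S\not\subset S_0)\le\sum_{h\notin S_0}O_h+\Pi_n(\mathcal G^c)$. ∎

## APPENDIX C

**Proof of Theorem 5**

Write $a=n\theta^2$. In the upper bound, constants may depend on $\delta$.

**Proof of the upper bound.** Call $\Gamma$ a *candidate* if it has the form (1) and uses at most $s$ nodes. Let $\mathrm{RSS}(\Gamma)$ be its residual sum of squares.

*Step 1: an error bound without a logarithm.* We show that for each $C'$ there is $C''$ such that, w.h.p., every candidate satisfies
$$\mathrm{RSS}(\Gamma)\le\|\xi\|^2+C's\quad\Longrightarrow\quad n\|H\|^2\le C''s.\tag{11}$$

For a set of unit vectors with Gaussian width $w$, a standard Gaussian matrix with $n$ rows maps every element to a vector of norm within $w+O_P(1)$ of $\sqrt n$ (Gordon, 1988). By Lemma 7(ii) and Gaussian concentration, $\bigcup_{|I|\le2s}\mathcal C_I$ has width $O(\sqrt{s\log V})=o(\sqrt n)$. Hence $\sum_i\langle X_i,H\rangle^2=(1+o_P(1))n\|H\|^2$, uniformly over candidates.

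Enlarge the candidate's node set to a set $I$ of size $s$, and put $t=|I\setminus S_0|$. Split $H=H_1+H_2$, where $H_1$ contains the cells lying inside $S_0$. These are multiples of elements of $\mathcal C_{S_0}$ and $\mathcal C_{S_0\cup I}$, respectively.

The tensor $W=\sum_i\xi_iX_i/\|\xi\|$ is standard normal. There are at most $\binom Vt\le(V/s)^te^s$ choices of $S_0\cup I$. Lemma 7(ii), concentration and a union bound give, w.h.p. for all candidates,
$$|\langle W,H_1\rangle|\le C\sqrt s\,\|H_1\|,\qquad|\langle W,H_2\rangle|\le\big(\sqrt{2t\log(V/s)}+C\sqrt s\big)\|H_2\| .$$

Put $x_l=\sqrt n\|H_l\|$ and $x^2=x_1^2+x_2^2$. The candidate omits $t$ influential nodes, so $x_1^2\ge ta/D\ge2(1+\delta)t\log(V/s)$. The hypothesis of (11) now implies
$$(1-o(1))x^2\le2(1+\delta)^{-1/2}x_1x_2+C\sqrt s\,x+2C's .$$
Since $2x_1x_2\le x^2$, this proves (11). Let $C_3$ be the value of $C''$ for $C'=1$.

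*Step 2: the selector.* Let $\hat\Gamma$ minimize RSS over candidates, to within one. Define $\hat\Gamma_{(h)}$ in the same way from $\mathcal D^{-h}$, subject to $\tilde\gamma_h=0$. Let $I_h$ be its node set, $e$ its residual vector, and $P_h$ the projection onto its subspace $\{B_h(z):z\in\mathbb R^R\}$. Put
$$Y_h=\sum_ie_iX_i^h/\|e\| .$$
Residual statistics of this kind appear in Liu et al. (2022). Select $h$ if any of the following holds:

1. $n\|\hat\Gamma^h\|^2>C_3s$.
2. $\|P_hY_h\|^2>(2+\delta)\log V$.
3. $D=2$ and $\|Y_h\|_\infty>3\sqrt{\log V}$.
4. $D=2$ and the restriction of $Y_h$ to $I_h$ has norm above $\sqrt{|I_h|}+2\sqrt{\log V}$.

For $h\notin S_0$, the vector $Y_h$ is standard normal given $\mathcal D^{-h}$. By (11) and Gaussian tail bounds, w.h.p. no such node is selected.

*Step 3: influential nodes.* Rule 1 selects every node with $n\theta_h^2>4C_3s$. For each remaining $h\in S_0$, the estimates in Step 1 give $\mathrm{RSS}(\Gamma_0^{-h})\le\|\xi\|^2+Cs$. By (11), $n\|\hat\Gamma_{(h)}-\Gamma_0\|^2\le Cs$.

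Let $B_0=\Gamma_0^h$, and let $e^0$ be the residual vector of $\Gamma_0^{-h}$. Gaussian conditioning gives
$$Y_h\mid\mathcal D^{-h}\sim N\Big(m_hB_0,\ I-\frac{B_0B_0'}{1+\theta_h^2}\Big),\qquad m_h=\frac{\langle e,e^0\rangle}{\|e\|(1+\theta_h^2)} .$$
Both $e$ and $e^0$ are within $C\sqrt s$ of $\xi$, so $m_h=(1+o(1))\sqrt n$. This estimate and the error bound for $\hat\Gamma_{(h)}$ hold w.h.p. for all these nodes at once. For each $h$, both depend only on $\mathcal D^{-h}$, so we may condition on them.

Suppose first that $M_n=\mu$. Lemma 1 gives $n\|(I-P_h)B_0\|^2\le C\mu$. If $\ell_h=1$, the same bound follows from $n\theta_h^2\le4C_3s$. With conditional probability $1-o(1/s)$,
$$\|P_hY_h\|\ge(1-o(1))\sqrt{a-C\mu}-\sqrt{2\log s}>\sqrt{(2+\delta)\log V}.$$
Thus rule 2 applies.

Otherwise $D=2$, $\log V\le s$ and $a\ge C_\delta\sqrt{s\log V}$. The set $I_h$ omits at most $Cs/a$ influential nodes. If at least half of $\theta_h^2$ lies on edges to omitted nodes, some edge has $n\Gamma_{0,hj}^2\ge a^2/(Cs)$. For large $C_\delta$, rule 3 then applies with conditional probability at least $1-V^{-2}$.

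If not, Gaussian concentration shows that, with the same probability, the norm in rule 4 is at least $\sqrt{|I_h|-2+a/3}-2\sqrt{\log V}$. For large $C_\delta$, this exceeds the threshold in rule 4. A union bound over $S_0$ completes the upper bound.

**Proof of the lower bound.** The class $\Theta$ grows as $\theta$ decreases. By passing to subsequences, it suffices to treat three values of $a$.

*Case 1: $a=2(1-\delta)D\log(V/s)$.* Take $\Gamma_I=[\tau\mathbf 1_I]$, where $I$ is a uniformly random set of size $s$ and $\tau$ makes every node strength equal to $\theta$. By Example 1, $\Gamma_I\in\Theta$ for large $s$.

Under $\Gamma_I$, the log likelihood ratio against the zero tensor is $(1+o_P(1))sa/(2D)$. Truncating this ratio and changing measure bounds the average success probability of any selector by
$$o(1)+(V/s)^{(1-\delta/2)s}\Big/\binom Vs=o(1).$$

*Case 2: $a=2(1-\delta)(\sqrt{\log V}+\sqrt{\log s})^2$.* Use the same prior, for which maximum likelihood is optimal. For $j\in I$, let $u_j\in\mathbb R^n$ be the contribution of slice $j$ to the regression function. Given $\xi$, the variables $\langle\xi,u_j\rangle/(\theta\|\xi\|)$ are standard normal with common correlation $(D-1)/(s-1)$. The minimizing $j$ therefore has $\langle\xi,u_j\rangle=-(1+o_P(1))\sqrt{2a\log s}$.

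For $h\notin I$, let $u_{jh}$ be the contribution of $h$ when it replaces $j$. Given $\xi$ and the cells inside $I$, these vectors are independent $N(0,\theta^2I_n)$. Hence some $h$ has $\langle\xi+u_j,u_{jh}\rangle=(1+o_P(1))\sqrt{2a\log V}$.

Since $\log V=o(n)$, all the vectors $u_j$ and $u_{jh}$ have squared norm $(1+o_P(1))a$. The swap changes RSS by
$$(2+o_P(1))a-(2+o_P(1))\sqrt{2a}\,\big(\sqrt{\log s}+\sqrt{\log V}\big).$$
This is negative w.h.p., so maximum likelihood fails.

*Case 3: $a=cM_n$, with $c$ small.* Fix a set $A$ of size $N=s-1$. Draw $h\notin A$ uniformly, and let $v$ have independent uniform signs on $A$. Put
$$\Gamma_0=[\mathbf 1_A]+F_{h,v},\qquad F_{h,v}=\beta\big[v+\sqrt{\mu/2}\,\mathbf 1_h\big],$$
where $\beta>0$ makes $\theta_h=\theta$. Then $n\beta^2\le Ca/(\mu N^{D-1})$ and $\|F_{h,v}\|^2\le Cs/n\to0$. In particular, the nodes of $A$ have strength at least $1/2\ge\theta$.

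W.h.p. each sign occurs at least $0.4s$ times. In that case the nodes of $A$ have coherence at most 3. The latent vector of $h$ is $\frac12\sqrt{\mu/2}$ times the difference between the two sign-class averages, so $\mu_h\le\mu$. Hence $\Gamma_0\in\Theta$ w.h.p.

Subtract the known first component from the responses. We use a variance-matched reference law, as in Reeves et al. (2019): under $Q$, the response is $N(0,1+\|F_{h,v}\|^2)$ and independent of $X$. This law does not depend on $h$ or $v$. Let $P_h$ be the mixture over $v$. Mehler's formula gives
$$\chi:=E_Q\Big(\frac{dP_h}{dQ}\Big)^2=E_{v,v'}\Big(1-\frac{\langle F_{h,v},F_{h,v'}\rangle}{1+\|F_{h,v}\|^2}\Big)^{-n}\le E_{v,v'}\exp\{2n|\langle F_{h,v},F_{h,v'}\rangle|\}.$$

The inner product equals $\beta^2(\sigma_D+\mu\sigma_{D-1}/2)$, where $\sigma_l$ is the elementary symmetric polynomial of degree $l$ in the signs $v_jv_j'$. Put $x=(|\langle v,v'\rangle|+\sqrt N)/N\le2$. Newton's identities give $|\sigma_l|\le(Nx)^l$ by induction. The exponent is thus at most
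$$C(aN/\mu)x^D+Cax^{D-1}\le C'c\,(Nx^2+\log V).$$
Here we used $a\le c\mu\le cs$, and also $a\le c\sqrt{s\log V}$ when $D=2$.

Since $Ee^{Nx^2/8}\le C$, a small $c$ gives $\chi\le C\sqrt V$. By Cauchy–Schwarz, the average success probability of any selector is at most $\sqrt{\chi/(V-N)}\to0$. ∎

## APPENDIX D

**Proof of Theorem 6**

Let $u=\tau\mathbf 1_A$, where $n\tau^4N=a_n$, so that $\tau\le1$.

For (a), draw independent uniform signs $v$ on $A$, and put
$$\Gamma_0=[u]+[\mathbf 1_h+n^{-1/2}v].$$
The signs are nearly balanced w.h.p. We prove the conclusion on average over $v$, which yields a nearly balanced deterministic choice.

For (b), take signs $v$ on $A$ that sum to zero. Let $F_1=[v]/\|[v]\|$. Let $F_2$ equal $N^{-1/2}$ on the edges from $h$ to $A$, and zero elsewhere. Put
$$\Gamma_0=[u]+\sqrt{N/n}\,F_1,\qquad\Sigma=\mathrm{Cov}(X)=I+\tfrac12(F_1F_2'+F_2F_1').$$

The stated strengths, coherences and design properties follow directly, as does (B). In both cases $\epsilon=o(\|u\|^2)$, and $\|\Gamma-[u]\|\le2\epsilon$ on $\mathcal G$. We may restrict to $A\subset S$. In (a) this follows from Theorem 3(a), and in (b) it holds throughout $\mathcal G$.

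*Step 1: only one component is active.* Put $\omega=4\epsilon/N$. Then $\omega=o(\tau^2)$ and $n^{-1}\le\omega\le n^{-1/2}$. Condition on $S\supset A$ and on a value of $\lambda$ with at least two active components. Let $z_j$ be the active part of $\tilde\gamma_j$. Call $j\in A$ *accurate* if
$$\sum_{i\in A\setminus\{j\}}(\langle z_i,z_j\rangle-\tau^2)^2\le N\omega^2 .$$
On $\mathcal G$, at least $N/2$ nodes are accurate. Two of them must have inner product at least $\tau^2/2$, so some accurate $j$ has $\|z_j\|\ge\tau/2$.

Given $z_j$, the coordinates of the other vectors along $z_j$ lie in a ball of radius $2\sqrt N\omega/\tau$. By Lemma 7(i), this has prior probability at most $(C\omega/\tau)^{N-1}$. The orthogonal parts $z_i^\perp$ are independent of those coordinates, and there are two possibilities.

- Every accurate node has $\|z_i^\perp\|\le\sqrt\omega$. This has probability at most $2^N(C\sqrt\omega)^{N/2-1}$.
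- Some accurate $l$ has $\|z_l^\perp\|>\sqrt\omega$. The remaining $N-2$ coordinates along $z_l^\perp$ then lie in a prescribed ball of radius $\sqrt{N\omega}$. This has probability at most $N(C\sqrt\omega)^{N-2}$.

Summing over $j$, these parameters have total prior mass at most $C^N(\omega/\tau)^{N-1}\omega^{(N-2)/4}$.

Now consider the parameters with $S=A$, $\lambda=(1,0,\dots,0)$ and $|\gamma_j^{(1)}-\tau|\le\omega/(\tau\sqrt L)$ on $A$. They have prior mass at least $L^{-CN}(\omega/\tau)^N$, and they satisfy $n\|H\|^2\le CN$. As in Lemma 2, $\int\Lambda\,d\Pi\ge L^{-CN}(\omega/\tau)^N$ w.h.p. Since $E\Lambda=1$, Markov's inequality gives, w.h.p.,
$$\Pi_n\Big(\mathcal G,\ A\subset S,\ \sum_r\lambda_r\ge2\Big)\le e^{-N}.\tag{12}$$

*Step 2: the active factor is close to $u$.* Suppose $\Gamma^{-h}=[\gamma]$, with $\gamma_h=0$ and $\|[\gamma]-[u]\|\le2\epsilon$. Choose the sign of $\gamma$ so that $\langle\gamma,u\rangle\ge0$, and let $j$ maximize $|\gamma_j|$. Row $j$ gives $|\gamma_j|\,\|\gamma_{-j}\|=o(\|u\|^2)$, while the other cells give $\|\gamma_{-j}\|\ge c\|u\|$. Hence $\|\gamma\|_\infty=o(\|u\|)$.

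The diagonal of $\gamma\gamma'-uu'$ therefore has norm $o(\|u\|\,\|\gamma-u\|)$. The whole matrix has Frobenius norm at least $\|u\|\,\|\gamma-u\|/\sqrt2$. Writing $\hat\gamma$ and $\hat u$ for the normalized vectors, we conclude that
$$\|\gamma-u\|\le C\epsilon/\|u\|,\qquad\|\hat\gamma-\hat u\|\le C\sqrt{L/a_n}\to0.\tag{13}$$
If node $h$ is included, its row is $x\hat\gamma/\sqrt n$, where $x\sim N(0,n\|\gamma\|^2)$ under the prior.

Take $\Sigma=I$ in case (a). The sample second-moment matrix is within $O_P(V/\sqrt n)$ of $\Sigma$ in operator norm. With $W=\sum_i\xi_iX_i/\|\xi\|\sim N(0,\Sigma)$, it follows that
$$\log\Lambda=\sqrt n\langle W,H\rangle-\tfrac n2\langle H,\Sigma H\rangle+o_P(1),\tag{14}$$
uniformly on $\|H\|\le3\epsilon$.

*Step 3: proof of (a).* Expression (14) separates into contributions from $H^{-h}$ and $H^h$. Deleting the term $[v]/n$ from $\Gamma_0^{-h}$ changes the first by a constant plus $O(N\epsilon)=o(1)$. After this deletion, it depends on the data and on $v$ only through $W^{-h}$. Up to a constant, the second is $x\langle Y,\hat\gamma\rangle-x^2/2$, where $Y=v+W^h$.

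Let $\nu$ be the prior reweighted by the first contribution, and normalized on the set
$$\Big\{\zeta_h=0,\ |S|\le C_1s,\ \sum_r\lambda_r=1,\ \|\Gamma-[u]\|\le2\epsilon\Big\}.$$
Then $\nu$ is independent of $Y$. Maximizing over $x$ and using (7), we obtain w.h.p.
$$\Pi_n\Big(\zeta_h=1,\ \mathcal G,\ \sum_r\lambda_r=1\Big)\le\frac{Cs}V\,e^{\langle Y,\hat u\rangle^2}\int e^{\langle Y,\hat\gamma-\hat u\rangle^2}d\nu .$$
The vector $Y$ is centred and sub-Gaussian. The first exponential is therefore $O_P(1)$, and by (13) the integral has bounded expectation. Since $s/V\to0$, Lemma 2 and (12) prove (a).

*Step 4: proof of (b).* Because $\langle u,v\rangle=0$, (13) gives
$$|\langle[\gamma]-[u],F_1\rangle|\le C\big(\|\gamma-u\|^2+\|u\|\,\|\gamma-u\|/N\big)=o(n^{-1/2}).$$
Hence $\sqrt n\langle H,F_1\rangle=-\sqrt N+o(1)$. By (13) again, $\langle W^h,\hat\gamma\rangle=O_P(1)$ uniformly. According to (14), including node $h$ changes the log likelihood by
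$$\tfrac12(1+o_P(1))\sqrt N\,x-\tfrac12x^2+o_P(1).$$

W.h.p. this exceeds $N/16$ for all $x\in[\sqrt N/4,\sqrt N/2]$, an interval of prior probability at least $n^{-C}$. By (7), the rank-one parameters in $\mathcal G$ that omit $h$ have posterior mass at most $n^Ce^{-N/16}$. Together with Lemma 2 and (12), this proves (b). ∎

## REFERENCES

Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020) Entrywise eigenvector analysis of random matrices with low expected rank. *The Annals of Statistics*, **48**, 1452–1474.

Butucea, C., Ingster, Y. I. and Suslina, I. A. (2015) Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. *ESAIM: Probability and Statistics*, **19**, 115–134.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015) Bayesian linear regression with sparse priors. *The Annals of Statistics*, **43**, 1986–2018.

Choo, D. and d'Orsi, T. (2021) The complexity of sparse tensor PCA. *arXiv:2106.06308*.

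Corinzia, L., Penna, P., Szpankowski, W. and Buhmann, J. M. (2020) Statistical and computational thresholds for the planted k-densest sub-hypergraph problem. *arXiv:2011.11500*.

Ghosal, S. and van der Vaart, A. (2017) *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Gordon, Y. (1988) On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, 84–106. Springer.

Guha, S. and Rodriguez, A. (2018) Bayesian regression with undirected network predictors with an application to brain connectome data. *arXiv:1803.10655*.

Guha, S. and Rodriguez, A. (2020) High dimensional Bayesian network classification with network global-local shrinkage priors. *arXiv:2009.11401*.

Guhaniyogi, R. and Guha, S. (n.d.) Convergence rate for predictive densities of Bayesian generalized linear models with a scalar response and symmetric tensor predictor. Manuscript.

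Guhaniyogi, R., Qamar, S. and Dunson, D. B. (2017) Bayesian tensor regression. *Journal of Machine Learning Research*, **18**, 1–31.

Hajek, B., Wu, Y. and Xu, J. (2017) Information limits for recovering a hidden community. *IEEE Transactions on Information Theory*, **63**, 4729–4745.

Hao, B., Zhang, A. and Cheng, G. (2018) Sparse and low-rank tensor estimation via cubic sketchings. *arXiv:1801.09326*.

Liu, M., Katsevich, E., Janson, L. and Ramdas, A. (2022) Fast and powerful conditional randomization testing via distillation. *Biometrika*, **109**, 277–293.

Martin, R., Mess, R. and Walker, S. G. (2017) Empirical Bayes posterior concentration in sparse high-dimensional linear models. *Bernoulli*, **23**, 1822–1847.

Reeves, G., Xu, J. and Zadik, I. (2019) The all-or-nothing phenomenon in sparse linear regression. In *Conference on Learning Theory*.

Yan, H. and Levin, K. (2025) Estimating multiple weighted networks with node-sparse differences and shared low-rank structure. *arXiv:2506.15915*.
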